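# Additive Nonparametric Sample Selection Models without Data on the Unselected

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric corrections for sample selection begin by estimating the probability of being selected, which requires data on units that were not. We ask whether these data are needed when the outcome equation and the selection index are both additive. We consider smooth functions of continuous covariates on a rectangle. If three covariates move the index on every interval and the selection correction is nowhere affine, the selected units identify as much of the outcome equation as the full sample does. With two covariates, and nonvanishing index derivatives and curvature of the correction, we find every exception. Under an exclusion restriction there are four. The logit correction is one of them, and Heckman's is not. Under rank and support conditions, identification extends to an endogenous regressor. Suppose further that the excluded covariate and one other have nonvanishing index derivatives, that smoothness exceeds two, and that any endogenous regressor enters linearly. Then least squares estimates the additive components at the one-dimensional minimax rate. An undersmoothed local polynomial step is asymptotically normal, and we compute its loss relative to the oracle.

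**Keywords:** Additive Regression, Sample Selection, Truncated Samples, Endogeneity, Identification, Oracle Estimation

**JEL Classification Codes:** C14, C24, C36

## 1 Introduction

Many data sets contain only units that were selected. Payroll records describe people who work, and program files describe people who enrolled. Selection bias is as likely in these truncated samples as in any others. However, the usual two-step correction cannot be started, because there is nothing on which to estimate the propensity score.

Ozabaci (n.d.) studies selection and endogeneity in a system whose equations are all additive and nonparametric. Additivity serves there to avoid the curse of dimensionality, and estimation begins with the propensity score. We ask whether additivity makes that first step unnecessary. An additive outcome equation has no interactions, so any interaction seen among the selected units must have been produced by selection. The question is whether these interactions determine the entire correction, including the additive part that biases the estimates.

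Our answer depends on the number of covariates. If at least three covariates move the selection index on every interval, and the correction is nowhere affine, the unselected units add nothing to the identification of the outcome equation. One exclusion restriction then identifies each component up to a constant. With two covariates, as in the basic model of Ozabaci (n.d.), there are exceptions. Assuming that the index derivatives and the curvature of the correction do not vanish, we list them all. The normal model is identified. The logit model is not, even when its error distribution is known.

We then turn to estimation, with Hölder smoothness $s>2$, two index components with nonvanishing derivatives, and an endogenous regressor that is linear or absent. Identification uses mixed second derivatives, which suggests slow convergence. We show instead that the components are Lipschitz functions of the regression function in $L^2$, so the rate $n^{-s/(2s+1)}$ is retained. Under homoskedasticity, the pointwise variance of our final estimator is the oracle variance times $1+\mu^2/v$. Here $\mu$ and $v$ are the conditional mean and variance of the slope of the correction.

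Section 2 reviews related work and sets out the models, and Section 3 describes the estimator. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2 Methodology

The corrections of Heckman (1979), Das et al. (2003) and Ozabaci (n.d.) use the selection indicator. So do the methods of Escanciano et al. (2016) and Kim and Lee (2025), which replace exclusion by nonlinearity of the propensity score. Truncated samples have been treated under normality by Bloom and Killingsworth (1985) and with linear indices by Ichimura and Lee (1991). In our models the outcome components, the index components and the correction are all unknown functions, and the indicator is unavailable.

Our regression function is a network with one linear and one nonlinear node, which share their inputs. Horowitz and Mammen (2007) obtain the one-dimensional rate for the regression function of such networks, and for the components of a single node. In their Section 4 they point out that recovering components is difficult when inputs are shared. Theorem 4.4 does this for our model.

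Uniqueness for shallow Kolmogorov–Arnold networks is studied in arXiv:2612.09318 and arXiv:2612.38050. Read purely as statements about functions, our uniqueness results belong to that line and may overlap with it, and we claim no novelty for the use of mixed derivatives. Functional equations like the one in Lemma 7.2 are treated by Lundberg (1999) and Kiss and Páles (2019). Zhang and Hyvärinen (2009) meet related exceptional families in causal discovery. Our contribution is the identification theory for truncated samples, the stability inequality, and the resulting estimation theory.

### 2.1 Model S: Sample Selection

Let $Z\in\mathcal Z=[0,1]^d$ with $d\ge2$, and let $M(z)=\sum_j m_j(z_j)$. The model is

$$
Y=\sum_{j=1}^d g_j(Z_j)+\varepsilon,\qquad D=1\{M(Z)>V\},\qquad E(\varepsilon\mid Z,D=1)=\Lambda(M(Z)).
\tag{2.1}
$$

We observe a sample from the distribution given $D=1$, and nothing else. **From here on, all expectations refer to that distribution.** The intercept is absorbed in $\Lambda$, so the targets are the gradients $g_j'$. We say that $Z_d$ is *excluded* if $g_d$ is known to be zero.

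### 2.2 Models L and C: Sample Selection with an Endogenous Regressor

Both models keep the selection equation and add a first stage

$$
X=\Pi(Z)+U,\qquad \Pi(z)=\sum_j\pi_j(z_j),\qquad E(U\mid Z)=\kappa(M).
$$

The last condition holds whenever $(U,V)$ is independent of $Z$ before selection. The outcome equations are

$$
\begin{aligned}
\text{Model L:}\quad &Y=\beta X+\textstyle\sum_j g_j(Z_j)+\varepsilon, && E(\varepsilon\mid Z)=\Lambda(M),\\
\text{Model C:}\quad &Y=g_0(X)+\textstyle\sum_j g_j(Z_j)+\varepsilon, && E(\varepsilon\mid Z,U)=\Lambda(M)+\lambda(U).
\end{aligned}
$$

They correspond to Models 2 and 1 of Ozabaci (n.d.), respectively. In Model L, $X$ may be discrete.

### 2.3 Representations

A *representation* of a function $r$ on $\mathcal Z$ is a triple $(a,m,\Lambda)$ of $C^2$ functions such that

$$
r(z)=\sum_j a_j(z_j)+\Lambda(M(z)).
$$

Two representations are *equivalent* if, for some constants $\tau\ne0$ and $c$,

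$$
\tilde m_j'=\tau m_j',\qquad \tilde a_j'=a_j'+c\,m_j'\qquad\text{for all } j.
\tag{2.2}
$$

Every representation of $E(Y\mid Z)$ comes from a version of Model S that generates the observed distribution. To construct one, let $f$ be the observed density of $Z$. Take $V$ standard normal and independent of $Z$, and take the population density of $Z$ proportional to $f/\Phi(M)$. Given $Z$ and $D=1$, let $\varepsilon$ have the observed conditional law of $Y-\sum_j a_j(Z_j)$. Identification is therefore a question about uniqueness of representations.

Let $T=M(\mathcal Z)$. Call coordinate $j$ *active* if $m_j$ is constant on no interval. We use two alternative conditions.

**(R3)** At least three coordinates are active, and $\Lambda$ is affine on no subinterval of $T$.

**(R2)** $d=2$, $\Lambda\in C^4(T)$, and $m_1'$, $m_2'$ and $\Lambda''$ vanish nowhere.

Under (R2), define

$$
\psi=|\Lambda''|^{-1/2},\qquad \chi=\psi\Lambda'.
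$$

We call $(m,\Lambda)$ *regular* if (R3) holds, or if (R2) holds and $\psi''/\psi$ is not constant on $T$.

## 3 Estimation

We estimate Models S and L with $Z_d$ excluded. For Model S, delete $X,\beta,\pi,\kappa$ throughout. As in Horowitz and Mammen (2004) and Ozabaci (n.d.), a global fit is followed by a local one. Our local step must update $m_j$ together with $g_j$.

Fix $s>2$ and a large $B$. Let $\Theta$ consist of all $\theta=(\beta,g,\pi,m,\Lambda,\kappa)$ with $|\beta|\le B$ and all functions of Hölder-$s$ norm at most $B$. The functions $\Lambda$ and $\kappa$ are defined on $[-dB,dB]$. We impose $g_d=0$ and

$$
\int g_j=\int\pi_j=\int m_j=0,\qquad \int z\,m_d(z)\,dz=1,\qquad \int z\,\pi_d(z)\,dz=0.
\tag{3.1}
$$

When $m_d$ is strictly monotone these are normalizations. The last one moves a multiple of $M$ from $\Pi$ into $\kappa$. The two regression functions are

$$
r_X^\theta=\Pi+\kappa(M),\qquad r_Y^\theta=\beta r_X^\theta+\sum_j g_j+\Lambda(M).
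$$

Let $\rho_n=n^{-s/(2s+1)}$. Let $\Theta_n\subset\Theta$ be a $\rho_n$-net in the supremum norm with $\log|\Theta_n|\le C\rho_n^{-1/s}$. Such a net exists by the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1). The steps are as follows.

1. Let $\hat\theta$ minimize $\sum_i\{[Y_i-r_Y^\theta(Z_i)]^2+[X_i-r_X^\theta(Z_i)]^2\}$ over $\Theta_n$.

2. For inference on $g_j$ at $z_0$, split the sample into equal halves and compute $\hat\theta$ on one. On the other, form $\hat L_i=\hat\Lambda'(\hat M(Z_i))$ and
$$
\tilde Y_i=Y_i-\hat\beta X_i-\sum_{k\ne j}\hat g_k(Z_{ki})-\hat\Lambda(\hat M(Z_i))+\hat L_i\,\hat m_j(Z_{ji}).
$$

3. Put $u_i=(Z_{ji}-z_0)/h$, $\ell=\lceil s\rceil-1$ and $P(u)=(1,u,\dots,u^\ell)'$. Regress $\tilde Y_i$ on $P(u_i)$ and $\hat L_iP(u_i)$ with kernel weights $K(u_i)$. Multiply the coefficient of $u_i^\nu$ in the first block by $\nu!\,h^{-\nu}$. Exchange the halves and average, obtaining $\check g_j^{(\nu)}(z_0)$.

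## 4 Identification and Asymptotic Properties

The first three theorems concern identification, and the last two concern the estimator. Assumptions A1–A3 are listed in Section 7.2.

**Theorem 4.1.** *In Model S, under A1 and (R3), every representation of $E(Y\mid Z)$ is equivalent to $(g,m,\Lambda)$. The identified set for the gradients is the line*

$$
\{(g_1'+c\,m_1',\dots,g_d'+c\,m_d'):c\in\mathbb R\}.
\tag{4.1}
$$

*If $Z_d$ is excluded and $m_d$ is not constant, every $g_j'$ is identified.*

Replacing $g_j$ by $g_j+cm_j$ and $\Lambda(t)$ by $\Lambda(t)-ct$ leaves the selection equation untouched. Hence (4.1) is also the identified set when $(D,Z)$ is observed for everyone. In this sense the unselected units are redundant. It also follows that the mean restrictions alone do not allow exclusion to be dropped, contrary to a suggestion in Section 6.2 of Ozabaci (n.d.).

**Theorem 4.2.** *In Model S, under A1 and (R2):*

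*(i) Every representation of $E(Y\mid Z)$ is equivalent to $(g,m,\Lambda)$ if and only if $\psi''/\psi$ is not constant on $T$. Up to an affine change of argument, a nonzero multiple and an added affine function, the exceptional corrections are*

$$
t^2,\quad e^t,\quad \log|t|,\quad \log|\sin t|,\quad \log|\sinh t|,\quad \log\cosh t.
$$

*(ii) Let $Z_2$ be excluded. Then $g_1'$ is identified if and only if $\chi$ is not of the form $Ce^{ct}$ on $T$. When $g_1'$ is identified, so is $M$, up to an affine map. Up to an affine change of argument, a nonzero multiple and an added constant, the exceptional corrections are*

$$
e^t,\quad \log|t|,\quad \log(1+e^t),\quad \log|1-e^t|.
$$

The criterion involves only the correction and the range of the index. A third active covariate removes all of these exceptions.

**Theorem 4.3.** *Suppose that A1 holds and $Z_d$ is excluded.*

*(i) In Model L, suppose that $(m,\Lambda)$ or $(m,\kappa)$ is regular, and that $\pi_d'$ and $m_d'$ are linearly independent. Then $\beta$ and all $g_j'$ are identified.*

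*(ii) In Model C, suppose that $(m,\kappa)$ is regular, and that $\pi_d'$ and $m_d'$ are linearly independent on every interval. Suppose also that $(U,Z)$ has support $\mathcal U\times\mathcal Z$, where $\mathcal U$ is a nondegenerate interval. Then $g_0'$ and all $g_j'$ are identified.*

Thus one scalar instrument can correct for both problems in a truncated sample. The endogenous regressor can even help, since its own regression may reveal the index.

For estimation, let $\|\cdot\|$ be the Lebesgue $L^2$ norm and put

$$
\mathsf d(\tilde\theta,\theta)=|\tilde\beta-\beta|+\sum_j\|\tilde g_j-g_j\|+\sum_j\|\tilde m_j-m_j\|+\|(\tilde\Lambda-\Lambda)\circ M\|.
$$

**Theorem 4.4.** *In Models S and L, under A1 and A2, there is a constant $C$, not depending on $n$ or $g$, such that*

*(i) $\mathsf d(\tilde\theta,\theta)\le C\big(\|r_Y^{\tilde\theta}-r_Y^\theta\|+\|r_X^{\tilde\theta}-r_X^\theta\|\big)$ for every $\tilde\theta\in\Theta$;*

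*(ii) the Step 1 estimator satisfies $E\,\mathsf d(\hat\theta,\theta)^2\le Cn^{-2s/(2s+1)}$.*

The rate cannot be improved. With normal errors and everything except $g_j$ known, the problem is univariate regression over a Hölder ball, whose minimax $L^2$ rate is $\rho_n$ (Stone, 1982). In the setting of Theorem 4.2(ii), with the smoothness and tail conditions of A2, there is no intermediate case. Either $g_1'$ is not identified, or $g_1$ can be estimated at the one-dimensional rate.

For the last theorem, let $f_j$ be the density of $Z_j$, and define

$$
\sigma^2(Z)=\operatorname{Var}(Y-\beta X\mid Z),\qquad \mu=E[\Lambda'(M)\mid Z_j=z_0],\qquad v=\operatorname{Var}[\Lambda'(M)\mid Z_j=z_0].
$$

Let $S=\int KPP'$, $S^*=\int K^2PP'$ and $C_\nu=(\nu!)^2[S^{-1}S^*S^{-1}]_{\nu\nu}$, with indices starting at zero.

**Theorem 4.5.** *In Models S and L, under A1–A3, for $0\le\nu\le\ell$,*

$$
\sqrt{nh^{2\nu+1}}\,\big[\check g_j^{(\nu)}(z_0)-g_j^{(\nu)}(z_0)\big]\xrightarrow{D}N(0,\Omega_\nu),
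$$

*where*

$$
\Omega_\nu=\frac{C_\nu}{f_j(z_0)}\,E\left[\sigma^2(Z)\Big(1-\frac{\mu\,(\Lambda'(M)-\mu)}{v}\Big)^2\,\Big|\,Z_j=z_0\right].
$$

*If $\sigma^2$ is constant, then $\Omega_\nu=C_\nu\sigma^2(1+\mu^2/v)/f_j(z_0)$.*

An oracle that knows all other terms has variance $C_\nu\sigma^2/f_j(z_0)$ with the same kernel and bandwidth. The extra factor arises because a local change in $g_j$ shifts the regression equally for all units, while a local change in $m_j$ shifts it in proportion to $\Lambda'(M)$. Only variation in that slope separates the two.

## 5 Examples

**Normal selection.** Jointly normal, correlated errors give a nonzero multiple of $\Lambda=\Phi'/\Phi$, whose second derivative is positive (Sampford, 1953). Hence $\psi$ is analytic on $\mathbb R$. As $t\to\infty$ we have $\Lambda''(t)\sim t^2\Phi'(t)$, so $\psi$ grows faster than every exponential. Therefore $\psi''/\psi$ is constant on no interval. The model is regular with two covariates, and the researcher need not know that the errors are normal.

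**Logit selection.** Let $\eta_0,\eta_1$ be independent standard Gumbel variables, independent of $Z$. Take $V=\eta_0-\eta_1$ and $Y=g_1(Z_1)+\eta_1$, with $d=2$. Given $Z$ and selection, $Y$ is Gumbel with unit scale and location

$$
g_1+\log(1+e^{-M})=g_1-m_1+\log(e^{m_1}+e^{-m_2}).
$$

For small $c$, define

$$
e^{\tilde m_1}=e^{m_1}+c,\qquad e^{-\tilde m_2}=e^{-m_2}-c,\qquad \tilde g_1=g_1+\log(1+ce^{-m_1}).
$$

The location is unchanged. After adjusting the unknown population density of $Z$, so is the entire observed distribution. Thus $g_1'$ is not identified, even with a valid exclusion restriction and a known error law. With a third active covariate it is identified, by Theorem 4.1.

**A linear correction.** If $\Lambda(t)=bt$ with $b\neq0$, as in Olsen (1980), only the sums $g_j+bm_j$ are observed. The included components are then completely unidentified for every $d$. Some curvature condition is therefore necessary.

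## 6 Conclusion

Under the conditions above, an additive selection model can be identified and estimated from the selected units alone, at the one-dimensional rate. With two covariates the exceptions form a short explicit list, which includes the logit model.

The approach relies on additivity, since a true interaction in the outcome equation would be read as selection. Our theory also has limits. It covers continuous covariates only, and its constants are not claimed to be uniform in $(m,\Lambda)$. We prove only the nonparametric rate for $\beta$, and only identification for Model C. Step 1 is a theoretical construction whose computation we have not studied.

## References

Bloom, D. E., and Killingsworth, M. R. (1985), "Correcting for Truncation Bias Caused by a Latent Truncation Variable," *Journal of Econometrics*, 27.

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80.

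Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70.

Escanciano, J. C., Jacho-Chávez, D., and Lewbel, A. (2016), "Identification and Estimation of Semiparametric Two-Step Models," *Quantitative Economics*, 7.

"Global Identifiability of Shallow Kolmogorov–Arnold Networks" (2026), arXiv:2612.09318.

Heckman, J. J. (1979), "Sample Selection Bias as a Specification Error," *Econometrica*, 47.

Horowitz, J. L., and Mammen, E. (2004), "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32.

Horowitz, J. L., and Mammen, E. (2007), "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35.

Ichimura, H., and Lee, L.-F. (1991), "Semiparametric Least Squares Estimation of Multiple Index Models: Single Equation Estimation," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

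Kim, D., and Lee, Y. J. (2025), "Point-Identifying Semiparametric Sample Selection Models with No Excluded Variable," arXiv:2502.05353.

Kiss, T., and Páles, Z. (2019), "On a Functional Equation Related to Two-Variable Cauchy Means," *Mathematical Inequalities & Applications*, 22.

Lundberg, A. (1999), "A Rational Sûto Equation," *Aequationes Mathematicae*, 57.

Olsen, R. J. (1980), "A Least Squares Correction for Selectivity Bias," *Econometrica*, 48.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary working paper, University of Connecticut.

Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, 24.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10.

"Uniqueness of Shallow Kolmogorov–Arnold Networks: Sparse Nodes, Few Inputs, and Exact Reconstruction" (2026), arXiv:2612.38050.

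van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Zhang, K., and Hyvärinen, A. (2009), "On the Identifiability of the Post-Nonlinear Causal Model," *Uncertainty in Artificial Intelligence*, arXiv:1205.2599.

## 7 Appendix

### 7.1 List of terms

We write $z_{-j}$ for $z$ without coordinate $j$, and $M_{-j}=M-m_j$. The interior of $T$ is $T^\circ$. When $Z$ is uniform on $\mathcal Z$, $\bar f$ denotes the density of $M$ and $\bar f_j(\cdot\mid z)$ its density given $Z_j=z$. Constants denoted by $C$ may change from line to line.

### 7.2 Assumptions

**Assumption A1.** The observations are IID from the distribution given $D=1$. The density $f$ of $Z$ is continuous and positive on $\mathcal Z$. All unknown functions are $C^2$.

**Assumption A2.**

(i) $\theta\in\Theta$, with $s>2$.

(ii) $m_1'$ and $m_d'$ vanish nowhere, and $(m,\Lambda)$ is regular. In Model S with $d=2$, it suffices that (R2) holds and $\chi$ is not of the form $Ce^{ct}$.

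(iii) In Model L, $\pi_d\not\equiv0$. Under (3.1), this is the rank condition of Theorem 4.3(i).

(iv) The residual vector $\xi=(Y-r_Y^\theta,\,X-r_X^\theta)$ satisfies $E[e^{|\xi|/B}\mid Z]\le B$.

**Assumption A3.** We have $j<d$, $z_0\in(0,1)$ and $m_j'(z_0)\ne0$. The function $\sigma^2$ is continuous and positive. The kernel $K$ is a bounded density on $[-1,1]$, and $nh\to\infty$ and $nh^{2s+1}\to0$.

### 7.3 Proofs of the first three theorems

**Lemma 7.1.** *Suppose that two coordinates are active and $\sum_j a_j(z_j)+H(M)=0$, with all functions $C^2$. Then $H$ is affine, and $a_j'=c\,m_j'$ for all $j$ and a common $c$.*

*Proof.* For distinct active $k,l$, the mixed derivative gives $H''(M)m_k'm_l'=0$. Hence $H''(M)=0$ on a dense set, and so everywhere. Now differentiate the identity in $z_j$. ∎

**Proof of Theorem 4.1.** Any second representation satisfies

$$
\Lambda''(M)\,m_j'm_k'=\tilde\Lambda''(\tilde M)\,\tilde m_j'\tilde m_k',\qquad j\ne k.
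\tag{7.1}
$$

Fix three active coordinates. Let $O$ be the set where $\Lambda''(M)$ and their three derivatives $m_l'$ are nonzero. The image of any open box under $M$ contains an interval, so $O$ is open and dense.

Given $j\ne k$, choose one of the three coordinates, $l$, outside $\{j,k\}$. On $O$, (7.1) shows that $\tilde\Lambda''(\tilde M)\tilde m_l'\ne0$. Applying (7.1) to the pairs $(j,l)$ and $(k,l)$ gives

$$
\tilde\Lambda''(\tilde M)\,\tilde m_l'\,(\tilde m_j'm_k'-m_j'\tilde m_k')=0.
$$

So $\tilde m_j'(z_j)m_k'(z_k)=m_j'(z_j)\tilde m_k'(z_k)$ on $O$, and by continuity everywhere. Since the variables are separated, $\tilde m_j'=\tau m_j'$ for all $j$ and a common $\tau$, which is nonzero by (7.1).

Thus $\tilde M$ is affine in $M$, and Lemma 7.1 gives (2.2). Every point of (4.1) is attained by subtracting $ct$ from $\Lambda(t)$. Exclusion forces $cm_d'\equiv0$, and hence $c=0$. ∎

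**Lemma 7.2.** *Let $I,J$ be open intervals, and let $\Lambda\in C^4(I+J)$ have $\Lambda''\ne0$. Suppose that $C^1$ functions satisfy*

$$
[p(x)-q(y)]\,\Lambda'(x+y)=\alpha(x)+\gamma(y)\quad\text{on } I\times J,
\tag{7.2}
$$

*and that $p(x)-q(y)\not\equiv0$. Then $\psi''/\psi$ is constant. If $\gamma$ is constant, then $\chi=Ce^{ct}$.*

*Proof.* The mixed derivative of (7.2) is $(p'-q')\Lambda''+(p-q)\Lambda'''=0$. Since $2\psi'\Lambda''+\psi\Lambda'''=0$, this says that $\partial_x+\partial_y$ annihilates $(p-q)/\psi(x+y)$. Hence

$$
p(x)-q(y)=\phi(x-y)\,\psi(x+y)
$$

for a $C^1$ function $\phi\not\equiv0$.

Differentiating in $x$ gives $p'(x)=\phi'\psi+\phi\psi'$. Solving for $\phi'$ with $x$ fixed shows that $\phi\in C^2$. Differentiating in $y$ then gives

$$
\phi''(x-y)\,\psi(x+y)=\phi(x-y)\,\psi''(x+y).
$$

Holding $x+y$ fixed, we see that $\phi$ locally solves a linear equation with constant coefficients. So $\phi$ is analytic and has isolated zeros. Now hold $x-y$ fixed at a value where $\phi\ne0$. This shows that $\psi''/\psi$ is locally constant on $I+J$, and hence constant.

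If $\gamma$ is constant, (7.2) says that $\phi(x-y)\chi(x+y)$ does not depend on $y$. Thus $\phi\chi'=\phi'\chi$. Holding $x-y$ fixed as before, $\chi$ locally solves $\chi'=c\chi$. It is therefore analytic, and equals $Ce^{ct}$ throughout. ∎

**Proof of Theorem 4.2.** *Sufficiency.* Use the coordinates $x=m_1(z_1)$ and $y=m_2(z_2)$. A second representation takes the form

$$
\Lambda(x+y)=A_1(x)+A_2(y)+\tilde\Lambda(u(x)+w(y)),
\tag{7.3}
$$

where $A_j=\tilde g_j-g_j$. By (7.1), $u'$ and $w'$ vanish nowhere. Put $p=1/u'$ and $q=1/w'$.

The operator $p\,\partial_x-q\,\partial_y$ annihilates the last term of (7.3). Applying it gives (7.2), with $\alpha=pA_1'$ and $\gamma=-qA_2'$. Under exclusion, $\gamma=0$. In either part of the theorem, Lemma 7.2 and the stated condition force $p$ and $q$ to equal the same constant. Lemma 7.1 gives equivalence, with $c=0$ under exclusion.

*Necessity.* Direct differentiation gives $\chi''=(\psi''/\psi)\chi$. Suppose that $\psi''=k\psi$ for a constant $k$, and take a nonzero solution of $\phi''=k\phi$. Both products below then have zero mixed derivative, so we can write

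$$
\phi(x-y)\psi(x+y)=p_1(x)-q_1(y),\qquad \phi(x-y)\chi(x+y)=\alpha_1(x)+\gamma_1(y).
$$

For small $\epsilon\ne0$, the functions $p=1+\epsilon p_1$ and $q=1+\epsilon q_1$ are positive. Define $u,w,A_1,A_2$ by

$$
u'=1/p,\qquad w'=1/q,\qquad A_1'=\epsilon\alpha_1/p,\qquad A_2'=-\epsilon\gamma_1/q.
$$

Then $p\,\partial_x-q\,\partial_y$ annihilates $\Lambda(x+y)-A_1-A_2$. In the coordinates $(u,w)$, this operator is $\partial_u-\partial_w$ on a rectangle. Hence (7.3) holds for a smooth $\tilde\Lambda$. The new representation is not equivalent to the old one, because $p-q=\epsilon\phi\psi\not\equiv0$.

If $\chi=Ce^{ct}$, then $C\neq0$ and $\psi''/\psi=c^2$. Choose $\phi(t)=e^{ct}$, $\alpha_1(x)=Ce^{2cx}$ and $\gamma_1=0$. Then $A_2$ can be taken to be zero while $A_1'\ne0$, so $g_1'$ is not identified under exclusion.

The first list follows by solving $\psi''=k\psi$ and integrating $\Lambda''=\pm\psi^{-2}$. The second follows by integrating $(1/\Lambda')'=\mp\chi^{-2}$ with $\chi=Ce^{ct}$. ∎

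**Proof of Theorem 4.3.** (i) Consider an observationally equivalent structure, and put $\delta=\tilde\beta-\beta$. We then have two representations of $E(X\mid Z)$. We also have two representations of $E(Y-\beta X\mid Z)$:

$$
\sum_j g_j+\Lambda(M)=\sum_j(\tilde g_j+\delta\tilde\pi_j)+(\tilde\Lambda+\delta\tilde\kappa)(\tilde M).
\tag{7.4}
$$

Theorem 4.1 or 4.2(i) applies to one of these pairs, so $\tilde M$ is a nonconstant affine function of $M$. Applying Lemma 7.1 to both pairs gives

$$
\tilde\pi_j'=\pi_j'+c_1m_j',\qquad \tilde g_j'+\delta\tilde\pi_j'=g_j'+c_2m_j'.
$$

For $j=d$, this reads $\delta(\pi_d'+c_1m_d')=c_2m_d'$. Linear independence gives $\delta=c_2=0$.

(ii) The first stage shows that $\tilde M$ is affine in $M$ and that $\tilde\Pi=\Pi+cM+c_0$. Put $A_j=\tilde g_j-g_j$. Equating the two expressions for $E(Y\mid X,Z)$ gives, on $\mathcal U\times\mathcal Z$,

$$
A_0(u+\Pi)+\sum_{j\geq1}A_j(z_j)+H(M)+\tilde\lambda(u-cM-c_0)-\lambda(u)=0
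$$

for some $C^2$ function $H$. Differentiating in $u$ and $z$ yields $A_0''(u+\Pi)\nabla\Pi=c\,\tilde\lambda''\,\nabla M$.

The two gradients are linearly independent on a dense set. Otherwise $\pi_d'm_k'=\pi_k'm_d'$ would hold on an open box for an active $k\ne d$. Fixing $z_k$ with $m_k'(z_k)\neq0$ would then contradict independence on every interval.

Hence $A_0'$ equals a constant $b$ on the support of $X$. Fix $u$ and apply Lemma 7.1 to get $b\pi_j'+A_j'=c_2m_j'$ for all $j\geq1$. The case $j=d$ gives $b=c_2=0$. ∎

### 7.4 Proof of Theorem 4.4

We first record two consequences of A2(ii). For uniform $Z$, the variables $m_1(Z_1)$ and $m_d(Z_d)$ have densities bounded above and below on their ranges. Hence every $\bar f_j$ is bounded. Also, $\bar f(t)$ is at least a constant times the probability that $t-M_{-d}$ lies in the interior of the range of $m_d$. This probability is lower semicontinuous in $t$ and positive on $T^\circ$. So $\bar f$ is bounded away from zero on compact subsets of $T^\circ$.

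The main step is a lower bound for the linearized model. Its second half uses compactness of conditional expectation operators, as in Breiman and Friedman (1985).

**Lemma 7.3.** *Assume A2(i)–(ii). Let $a_j,b_j\in L^2[0,1]$ integrate to zero and satisfy $\int z\,a_d=\int z\,b_d=0$, and let $H(M)\in L^2(\mathcal Z)$. In Model S, require $a_d=0$. Then*

$$
\sum_j\|a_j\|+\sum_j\|b_j\|+\|H(M)\|\le C\,\Big\|\sum_j a_j+\Lambda'(M)\sum_j b_j+H(M)\Big\|,
$$

*where $C$ depends only on $(m,\Lambda)$.*

*Proof. Step 1: null directions are smooth.* Suppose that

$$
\sum_j a_j+\Lambda'(M)\sum_j b_j+H(M)=0\quad\text{a.e.}
\tag{7.5}
$$

By Fubini's theorem along $z_d$, the function $H$ is locally integrable on $T^\circ$.

Fix $j$ and $z_j^0$, and take $k\in\{1,d\}\setminus\{j\}$. Since $\Lambda$ is nowhere affine, there is an interior point $z_{-j}^0$ with $\Lambda''(M(z^0))\ne0$. Define

$$
\omega(z_{-j})=\eta'(m_k(z_k))\,m_k'(z_k)\,\omega_0.
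$$

Here $\eta$ is a smooth nonnegative bump near $m_k(z_k^0)$. The factor $\omega_0$ is a nonnegative bump near $z^0$ in the remaining coordinates, or $1$ if $d=2$. Note that $\int\omega=0$.

Multiply (7.5) by $\omega$ and integrate over $z_{-j}$. For almost every $z_j$ near $z_j^0$, we obtain $b_j(z_j)Q(m_j(z_j))+R(m_j(z_j))=0$, where

$$
Q(t)=\int\Lambda'(t+M_{-j})\,\omega,\qquad
R(t)=\int\Big[\sum_{l\ne j}a_l+\Lambda'(t+M_{-j})\sum_{l\ne j}b_l+H(t+M_{-j})\Big]\omega.
$$

If the bumps are narrow, integration by parts in $z_k$ shows that $Q\ne0$ near $m_j(z_j^0)$. The term of $R$ involving $H$ is an average of convolutions with $\eta'$, so it is smooth. The other terms, and $Q$, are at least as smooth as $\Lambda'$.

Thus $b_j$ has a $C^1$ version, which is $C^2$ under (R2). Repeating the calculation with $\eta$ in place of $\eta'$ gives the same conclusion for $a_j$. Reading (7.5) along $z_d$ then gives a $C^1$ version of $H$ on $T^\circ$. So (7.5) holds everywhere on the open cube.

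*Step 2: null directions vanish.* For $j<d$, apply $m_d'\partial_j-m_j'\partial_d$, which annihilates functions of $M$:

$$
\Lambda'(M)\,[m_d'b_j'-m_j'b_d']+[m_d'a_j'-m_j'a_d']=0.
$$

Under (R3), vary an active coordinate outside $\{j,d\}$. The brackets stay fixed while $\Lambda'(M)$ is not constant, so both brackets vanish.

Under (R2), divide by $m_1'm_2'$ and use the coordinates $(x,y)$. The result is (7.2), with $p=db_1/dx$ and $q=db_2/dy$. In Model S we also have $\gamma=0$. By Lemma 7.2 and A2(ii), both brackets again vanish.

In either case, $b_j=\tau m_j$ and $a_j=\tau'm_j$ for all $j$ and common constants $\tau,\tau'$. Since $\int z\,m_d=1$, the constraints give $\tau=\tau'=0$. Then $H(M)=0$.

*Step 3: the inequality.* If it fails, there is a sequence $(a_n,b_n,H_n)$ for which the left side equals one and the norm on the right tends to zero. Every weak limit satisfies the constraints and (7.5). By Step 2, the sequence therefore converges weakly to zero.

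Put $F_{0n}=H_n(M)$ and $F_{jn}=a_{jn}+\Lambda'(M)b_{jn}$. For distinct $j,k\ge1$, the inner product $\langle F_{jn},F_{kn}\rangle$ is a sum of bilinear forms with bounded kernels on $[0,1]^2$.

Similarly, $\langle F_{0n},F_{jn}\rangle$ is a sum of bilinear forms on $L^2(\bar f)\times L^2[0,1]$. Their kernels are bounded by a multiple of $\bar f_j/\bar f$. Since $\int\bar f_j(t\mid z)\,dz=\bar f(t)$,

$$
\iint\frac{\bar f_j(t\mid z)^2}{\bar f(t)}\,dz\,dt\le|T|\,\sup\bar f_j<\infty.
$$

All these forms are Hilbert–Schmidt, so all cross products tend to zero.

Finally, consider the Gram matrix of $(1,\Lambda'(M))$ obtained by integrating over $z_{-j}$. It is continuous in $z_j$, and it is positive definite because $\Lambda$ is nowhere affine. Hence $\|F_{jn}\|^2\ge c(\|a_{jn}\|^2+\|b_{jn}\|^2)$ for some $c>0$. It follows that $\|\sum_{j\ge0}F_{jn}\|$ stays away from zero, a contradiction. ∎

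**Proof of Theorem 4.4(i).** Let $\Delta$ denote the sum of the two norms on the right side of (i). Suppose the claim fails. Then there are $\tilde\theta_n\in\Theta$, and true values $\theta_n$ differing only in $g$, with $\mathsf d(\tilde\theta_n,\theta_n)>n\Delta_n$. Since $\mathsf d$ is bounded, $\Delta_n\to0$.

As $s>2$, we may pass to a subsequence along which both sequences converge in $C^2$. The two limits have the same regression functions. By Section 7.3 and (3.1), they agree in $\beta,g,\pi,m$, and in $\Lambda$ on $T$.

Drop the subscript $n$, and put

$$
\delta=\tilde\beta-\beta,\qquad a_j=\tilde g_j-g_j+\delta\tilde\pi_j,\qquad b_j=\tilde m_j-m_j,\qquad H=\tilde\Lambda+\delta\tilde\kappa-\Lambda.
$$

These satisfy the constraints of Lemma 7.3. The difference between the two sides of (7.4) has norm at most $(1+B)\Delta$. By Taylor's theorem, it equals

$$
\sum_j a_j+\Lambda'(M)\sum_j b_j+H(M)+\mathrm{Rem},
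$$

where

$$
|\mathrm{Rem}|\le\Big(\sup_T|H'|+C\|\tilde M-M\|_\infty\Big)\,|\tilde M-M|.
$$

The factor in parentheses tends to zero. Lemma 7.3 therefore absorbs the remainder, and for large $n$,

$$
\sum_j\|a_j\|+\sum_j\|b_j\|+\|H(M)\|\le C\Delta.
$$

In Model L, $a_d=\delta\tilde\pi_d$ and $\|\tilde\pi_d\|\to\|\pi_d\|>0$, so $|\delta|\le C\Delta$. Hence $\mathsf d\le C\Delta$ in both models, a contradiction. ∎

**Proof of Theorem 4.4(ii).** This is the standard argument for least squares over a net. For $\theta'\in\Theta_n$, let $F$ be the vector of differences between its regression functions and the true ones. The excess loss of one observation is $\zeta=|F|^2-2\xi'F$, with mean $\varrho(\theta')=E|F|^2$.

Since $F$ is uniformly bounded, A2(iv) gives $E|\zeta|^k\le k!\,C^k\varrho$ for $k\ge2$. So for a small fixed $t>0$,

$$
Ee^{-t\zeta}\le1-t\varrho/2\le e^{-t\varrho/2}.
$$

Let $\bar\zeta$ be the sample mean of $\zeta$. Jensen's inequality and summation over the net give

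$$
E\max_{\theta'\in\Theta_n}\big[\varrho(\theta')/2-\bar\zeta(\theta')\big]\le\frac{\log|\Theta_n|}{tn}\le C\rho_n^2.
$$

Some net point $\theta^*$ has $\varrho(\theta^*)\le C\rho_n^2$, because the regression functions are Lipschitz in $\theta$ for the supremum norm. Since $\bar\zeta(\hat\theta)\le\bar\zeta(\theta^*)$, we get $E\varrho(\hat\theta)\le C\rho_n^2$. The density $f$ is bounded below, so part (i) completes the proof. ∎

### 7.5 Proof of Theorem 4.5

Consider one half of the sample, of size $n'=n/2$, and condition on the estimate $\hat\theta$ from the other half. Write $\hat{\mathsf d}=\mathsf d(\hat\theta,\theta)$, so that $\hat{\mathsf d}=O_P(\rho_n)$. By compactness of $\Theta$ in $C^2$, the function $\hat\Lambda'(\hat M)$ converges to $\Lambda'(M)$ uniformly in probability.

Let $e=Y-\beta X-\sum_k g_k-\Lambda(M)$. Substitution in Step 2 gives

$$
\tilde Y_i=g_j(Z_{ji})+\hat L_i\,m_j(Z_{ji})+e_i+R_i,
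$$

where

$$
R=(\beta-\hat\beta)X+\sum_{k\ne j}\big[g_k-\hat g_k+\hat L\,(m_k-\hat m_k)\big]+(\Lambda-\hat\Lambda)(M)+O(|M-\hat M|^2).
$$

We claim that, uniformly for $z$ near $z_0$,

$$
E\big(|R|\mid Z_j=z,\hat\theta\big)\le C\hat{\mathsf d}.
\tag{7.6}
$$

For the first two terms, this follows because $E(|X|\mid Z)$ and the conditional density of $Z_{-j}$ are bounded.

For the third term, $m_j'(z_0)\ne0$ implies that $M$ stays in a compact subset of $T^\circ$ when $Z_j$ is near $z_0$. On that subset $\bar f_j$ is bounded above and $\bar f$ is bounded below. The term therefore contributes at most $C\|(\hat\Lambda-\Lambda)\circ M\|$.

For the last term, $b=\hat m_k-m_k$ vanishes somewhere and has a bounded derivative. Hence $\|b\|_\infty^2\le2\|b\|\,\|b'\|\le C\hat{\mathsf d}$. This proves (7.6).

Now put $w=(1,\Lambda'(M))'$ and $W_i=(1,\hat L_i)'\otimes P(u_i)$, and define

$$
G=E(ww'\mid Z_j=z_0),\qquad G_e=E(\sigma^2ww'\mid Z_j=z_0).
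$$

We have $\det G=v>0$, because $\Lambda$ is nowhere affine. Since $nh\to\infty$,

$$
(n'h)^{-1}\sum_iK(u_i)W_iW_i'\xrightarrow{P}f_j(z_0)\,G\otimes S.
$$

Expand $g_j$ and $m_j$ to degree $\ell$ around $z_0$. By (7.6), the Taylor remainders and the $R_i$ contribute $O_P(h^s+\rho_n)$ to the local coefficients. This is $o_P((nh)^{-1/2})$ because $nh^{2s+1}\to0$.

In the remaining term, we may replace $\hat L_i$ by $\Lambda'(M(Z_i))$. Given $\hat\theta$, the resulting change has mean zero and variance $o_P((nh)^{-1})$. After averaging the two halves, the error in the coefficient vector is

$$
[f_j(z_0)\,G\otimes S]^{-1}\,\frac1{nh}\sum_{i=1}^nK(u_i)\,[w_i\otimes P(u_i)]\,e_i+o_P((nh)^{-1/2}).
$$

Conditional third moments of $e$ are bounded, so Lyapunov's theorem applies. After multiplication by $\sqrt{nh}$, the limit is centered normal with covariance

$$
f_j(z_0)^{-1}\,(G^{-1}G_eG^{-1})\otimes(S^{-1}S^*S^{-1}).
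$$

The first entry of $G^{-1}w$ is $1-\mu(\Lambda'(M)-\mu)/v$, which gives $\Omega_\nu$. Its conditional second moment is $1+\mu^2/v$, which gives the homoskedastic formula. ∎
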